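# Network Equilibria of Proximal Games in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a proximal network game, each agent chooses a vector in $\mathbb R^n$ that trades a convex local cost against the squared Euclidean distance to a weighted average of its neighbors. We show that a state in which every agent is within $\varepsilon$ of its proximal response can be computed with $m^{1+o(1)}n^{O(1)}$ real-number operations and proximal queries. Here $m$ is the number of links, the constraint sets lie in a ball of radius $R$, and $\log(R/\varepsilon)=m^{o(1)}$. The adjacency matrix can be any row-stochastic matrix, and the costs need not be smooth, strongly convex or separable across coordinates. The algorithm is randomized and is run by a coordinator. It places a multirate linear iteration in feedback with affine models of the agents, and a small-gain argument shows that the models rarely need to be rebuilt. We also compute approximate periodic orbits of periodically switching proximal dynamics.

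## I. Introduction

### A. Motivation: The cost of reaching an equilibrium

Proximal dynamics describe stubborn agents in a social network, robots that balance private targets against cohesion, and consensus under local constraints. Their rest points, the network equilibria, are what a designer wants to predict. A convergence theorem does not say how much work this prediction takes. We ask whether it can be made, to high accuracy, at little more than the cost of reading the network.

### B. Literature overview: Proximal dynamics and Laplacian solvers

Grammatico [2] proved convergence of proximal dynamics for doubly stochastic weights. Cenedese, Kawano, Grammatico and Cao [1] treated strongly connected row-stochastic networks with self-loops, as well as switching with a dwell time. The role of the Perron vector is made explicit in [3], and agents with a common fixed point are studied in [4]. These results are asymptotic.

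Almost-linear algorithms are known for two kinds of special cases:

- *Linear problems.* These include undirected Laplacian systems [5], symmetric block diagonally dominant systems [6], and directed Laplacian systems [7]–[10].
- *Scalar problems.* The work closest to ours is by Chen, Peng and Wang [11], who minimize an undirected Laplacian energy with scalar variables and bound constraints. Flows with scalar convex edge costs are treated in [12].

For recent work on linear complementarity, see [13].

For sums of low-dimensional convex functions, nearly linearly many oracle calls suffice [14], but the running time is not almost linear. The standard analysis of path-following methods requires about $\sqrt N$ Newton systems for $N$ agents. Lazy updates reduce the cost of these systems [15], and give nearly linear time when the treewidth is small [16]. To our knowledge, no almost-linear bound was known for vector states with general convex costs, even for planar states on undirected graphs.

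### C. Contribution of the paper

We prove such a bound for directed graphs, with polynomial dependence on the state dimension. We assume bounded constraint sets and isotropic proximal terms. The proof has three parts.

1. Contracting the trees of a suitable forest preconditions a directed Laplacian, including its skew-symmetric part.
2. If each level of the resulting recursion receives its input gradually, the quadratic variation of the positions grows only by a constant factor per level.
3. Rebuilding an agent's model injects much less energy than the motion that triggered it. The nonlinear problem can therefore be handled while the linear iteration runs.

Several ingredients are borrowed. The forests follow [17], [11], and adding a symmetric part to a directed Laplacian appears in [18]. Each level runs the forward-reflected-backward method [19]. The smoothing is that of the entropic barrier and simulated annealing [20], [21]. Lazy updates and their detection on a tree are inspired by [15], [16]. The variation is bounded by Rademacher–Menshov chaining.

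### D. Organization of the paper

Section II gives an example, and Section III states the problem and the known results that we use. Section IV presents the main theorems and the algorithm. Section V treats periodic switching, and Section VI concludes. All proofs are in the Appendix.

### E. Basic notation

The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. We write $\operatorname{sym}A=(A+A^\top)/2$, and $\|x\|_A^2=\langle x,Ax\rangle$ when $\operatorname{sym}A\succeq0$. A matrix $A$ indexed by agents acts on $x=(x^v)_v$ as $A\otimes I_n$. Vectors and matrices on a subset of agents are extended by zeros. The letter $C$ denotes absolute constants that may change from line to line.

### F. Operator-theoretic and graph-theoretic notation

We write $\operatorname{prox}^q_f(z)$ for the minimizer of $f(y)+\frac q2\|y-z\|^2$, and omit $q$ when $q=1$.

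An *Eulerian Laplacian* has the form $(Lx)^u=\sum_v w_{uv}(x^u-x^v)$, where $w\ge0$ and every vertex has equal incoming and outgoing weight. Then $\|x\|_L^2=\frac12\sum_{u,v}w_{uv}\|x^u-x^v\|^2$. The dual norm is $\|b\|_{L*}=\sup\{\langle b,x\rangle:\|x\|_L\le1\}$.

## II. Motivating scenario: Robots in three dimensions

Consider the exploration task of [1] for aerial robots. Robot $i$ must stay in a convex region $\mathcal X^i\subset\mathbb R^3$. It pays its distance to a target, plus half its squared distance to an average of the robots it can hear.

With one-way links, the game generally has no potential. The coordinates do not decouple, and the responses do not preserve the coordinatewise order, as projection onto a tilted plane shows. Eliminating a group of robots leaves a convex function of three variables, which need not have a short accurate description.

Running the dynamics can also be slow. A single agent with cost $2\varepsilon y$ on $[-R,R]$, started at $R$, takes about $R/\varepsilon$ updates before it moves by at most $\varepsilon$.

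## III. Technical setup and problem formulation

There are $N$ agents with states $x^i\in\mathbb R^n$.

**Assumption 1 (Local costs).** Each $f^i:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and convex. Its domain $\mathcal X^i$ lies in $R\,\mathbb B$, where $R$ is known. □

**Assumption 2 (Coupling).** The matrix $P=[a_{i,j}]$ is row stochastic and has $m$ nonzero entries. Given a neighborhood average $z$, agent $i$ has cost $f^i(y)+\frac{q_i}2\|y-z\|^2$, where $q_i>0$. □

This is the case $Q_i=q_iI_n$ that gives distributed dynamics in [1], namely
$$x^i(k+1)=\operatorname{prox}^{q_i}_{f^i}\Big(\sum_j a_{i,j}x^j(k)\Big).\tag{1}$$
We assume neither connectivity nor self-loops.

**Definition 1 (Approximate network equilibrium).** A vector $x\in\prod_i\mathcal X^i$ is an $\varepsilon$-NWE if
$$\Big\|x^i-\operatorname{prox}^{q_i}_{f^i}\Big(\sum_j a_{i,j}x^j\Big)\Big\|\le\varepsilon\quad\text{for all }i.\tag{2}$$
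□

A *proximal query* $(i,q,z)$ returns $\operatorname{prox}^q_{f^i}(z)$ and the corresponding minimum value. We count queries and operations on real numbers at unit cost, including elementary functions and random draws.

We use four known results. In each, $\zeta$ is the allowed failure probability.

**Fact 1 (Low-stretch trees [22]).** Consider a connected undirected graph with $m$ edges and weights $c_e>0$. With $O(m\log^2 2m)$ operations one can find a spanning tree such that $\sum_t\lambda_t/c_t=O(m\log^2 2m)$. The sum is over tree edges, and $\lambda_t$ is the weight of the cut defined by $t$. □

**Fact 2 (Sparsification [8], [10]).** Let $L$ be a connected Eulerian Laplacian with $N$ vertices, $m$ arcs and ratio $U$ between its largest and smallest positive weights. With $m\log^C(mU/\zeta)$ operations one can find an Eulerian Laplacian $L'$ with at most $N\log^C(mU/\zeta)$ arcs such that $|\langle y,(L-L')x\rangle|\le\frac12\|x\|_L\|y\|_L$ for all $x,y$. □

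**Fact 3 (PageRank [7], [9]).** For $\alpha,\epsilon\in(0,\frac12)$, the vector $\frac\alpha N(I-(1-\alpha)P^\top)^{-1}\mathbf 1$ can be computed to $\ell_1$ error $\epsilon$ with $m\log^C(m/(\alpha\epsilon\zeta))$ operations. □

**Fact 4 (Log-concave laws).** Let $H$ be convex and $K$-Lipschitz on $\mathbb B$, with $K\ge2$. Let $Y$ have density proportional to $e^{-H}$ on $\mathbb B$, with mean $\mu$ and covariance $\Sigma$.

1. Every $X=\langle u,Y-\mu\rangle$ satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ and $\mathbb EX^4\le C(\mathbb EX^2)^2$ [20], [25].
2. $\operatorname{Var}H(Y)\le n$ and $\mathbb EH(Y)\le\min H+n$ [23].
3. For $\epsilon\in(0,\frac12)$, sampling gives $\bar x,\bar\Sigma$ with $\|\bar x-\mu\|_{\Sigma^{-1}}\le\epsilon$ and $(1-\epsilon)\Sigma\preceq\bar\Sigma\preceq(1+\epsilon)\Sigma$. This takes $(n\log(K/\zeta)/\epsilon)^C$ operations and evaluations of $H$ [24], [25]. □

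## IV. Time-invariant networks

### A. Main results

**Theorem 1 (Equilibria in almost-linear time).** Let Assumptions 1–2 hold, let $0<\varepsilon<R$, and put $\Lambda=2+\log_2(mnR/\varepsilon)$. A randomized algorithm finds an $\varepsilon$-NWE, with probability at least $1-2^{-\Lambda}$, using at most
$$m\,(n\Lambda)^C\exp\big(C\sqrt{\log m\,\log\Lambda}\big)\tag{3}$$
operations and proximal queries. □

**Remark 1.** The bound is $m^{1+o(1)}n^{O(1)}$ when $\log(R/\varepsilon)=m^{o(1)}$. It does not depend on the spectral gap, the Perron vector or the smallest weight of $P$.

The accuracy in (2) is a residual. If every $f^i/q_i$ is $\sigma$-strongly convex, then (1) contracts by the factor $1/(1+\sigma)$ in the norm $\max_i\|x^i\|$. An $\varepsilon$-NWE is then within $(1+1/\sigma)\varepsilon$ of the unique equilibrium. □

We deduce Theorem 1 from a result on monotone inclusions.

**Theorem 2 (Laplacian inclusions).** Let $L$ be a connected Eulerian Laplacian on $V$ with $m\ge2$ arcs and positive weights in $[1/K,K]$, where $K\ge\max\{m,n,4\}$. Let each $\phi_v$ be $K$-Lipschitz and $1/K$-strongly convex on $\mathbb B$, and infinite outside it. Let $x_\star$ be the unique solution of
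$$0\in(Lx)^v+\partial\phi_v(x^v),\qquad v\in V.\tag{4}$$
With probability at least $1-1/K$, one can find $x$ with $\|x-x_\star\|\le1/K$. The number of operations and evaluations of the $\phi_v$ is at most (3), with $\Lambda=\lceil\log_2K\rceil$. □

The rest of this section describes the algorithm for Theorem 2. We may assume that $K$ exceeds a large absolute constant, which is chosen last. Note that $|V|\le m$.

### B. A hierarchy of forests

**Lemma 1 (Forest preconditioner).** Let $L$ be a connected Eulerian Laplacian on $V$ with $m\ge2$ arcs and positive weights in $[w_-,w_+]$. Let $\kappa\ge2200$ and $\varsigma=2+\log(mw_+/(w_-\zeta))$. With $m\varsigma^C$ operations and failure probability $\zeta$, one can compute:

- the Laplacian $F$ of an undirected spanning forest with root set $V^+$, depth at most $\kappa$ and weights at most $\kappa w_+$;
- a connected Eulerian Laplacian $L^+$ on $V^+$ with at most $m\varsigma^C/\kappa$ arcs and positive weights in $[w_-/m^3,Cmw_+]$.

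The matrices $M=F+L^+$, $G=\operatorname{sym}M$ and $E=L-M+G$ satisfy, for all $x,y$,
$$|\langle y,Ex\rangle|\le\tfrac14\|x\|_M\|y\|_M,\qquad \|x\|_L^2\le\|x\|_M^2\le\kappa\|x\|_L^2.\tag{5}$$
□

Put $d=\lceil\sqrt{\log m/\log\Lambda}\,\rceil\le\sqrt\Lambda$ and $\Omega=2^{\Lambda^2}$. Every randomized subroutine is run with $\zeta=\Omega^{-2}$, and we condition on their success.

Apply Lemma 1 repeatedly, starting from $L_0=L$, with $\kappa=\lceil m^{1/d}\rceil\Lambda^{C_0}$. In the first $d$ applications we have $\varsigma\le\Lambda^3$. For a suitable integer $C_0$, the Laplacian $L_\ell$ therefore has
$$m_\ell\le m(\Lambda^{C_0}/\kappa)^\ell$$
arcs. After at most $d$ applications one vertex remains. We lower $d$ if this happens earlier.

We obtain $V=V_0\supseteq\dots\supseteq V_d$, with $L_d=0$, and matrices $F_\ell,M_\ell,G_\ell,E_\ell$ for $\ell<d$. Together the forests form a spanning tree $\mathcal T$ of depth at most $d\kappa$. All overheads will be powers of
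$$\Xi=\kappa\Lambda^d\le\Lambda^C\exp\big(2\sqrt{\log m\log\Lambda}\big).$$
For large $K$, the number $\Omega$ exceeds any fixed power of $K\Xi$.

A zero-sum vector $c$ on $V_\ell$ *splits* as $c=p+b$. Here $b$ collects at each root the sum of $c$ over its tree, and $p\in\operatorname{range}F_\ell$. Root values and differences along forest edges are independent coordinates, so
$$\|c\|_{M_\ell*}^2=\|p\|_{F_\ell*}^2+\|b\|_{L_{\ell+1}*}^2.\tag{6}$$

### C. Affine models of the agents

Fix an agent $v$. For a temperature $T>0$ and a force $g\in\mathbb R^n$, consider the density proportional to $\exp((\langle g,y\rangle-\phi_v(y))/T)$. Denote its mean by $\mu_T(g)$ and its covariance by $\Sigma_T(g)$.

Let $\rho=\Xi^{-C_1}$, where $C_1$ is fixed in (14) below. To *build a model* at $(T,\bar g)$, apply Fact 4(3) to this density with $g=\bar g$ and $\epsilon=\rho^2$. Set $W=T\bar\Sigma^{-1}$. The model is the relation
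$$g=\bar g+W(x-\bar x).\tag{7}$$

**Lemma 2 (Approximate monotonicity).** There is an absolute constant $C_2$ for which the following holds when $\rho$ is small. Let $(x,g)$ satisfy a model built at a temperature in $[T,Te^{\rho^2/\sqrt n}]$, with $\|x-\bar x\|_W\le4\rho\sqrt T$. Then
$$\|x-\mu_T(g)\|_{\Sigma_T(g)^{-1}}\le C_2\rho^2.$$
Any two such pairs of one agent, possibly on different models, satisfy $\langle x-x',g-g'\rangle\ge-\delta T$, where $\delta=2C_2^2\rho^4$. □

### D. The algorithm

The algorithm stores one model per agent and vectors $p_\ell\in\operatorname{range}F_\ell$. These determine a unique *state* $(x,g)$ through
$$g+\sum_{\ell<d}(F_\ell x-p_\ell)=0,\qquad g^v=\bar g^v+W_v(x^v-\bar x^v).\tag{8}$$
The state is kept implicitly. Define
$$g_\ell=g+\sum_{j<\ell}(F_jx-p_j),\qquad y_\ell=L_\ell x+g_\ell.$$
By (8), both vectors are supported on $V_\ell$ and have zero sum, and $g_d=y_d=0$. Moreover,
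$$M_\ell x+g_\ell=p_\ell+y_{\ell+1}.\tag{9}$$
The aim is to lower the temperature while keeping $y_0=Lx+g$ near zero.

The run consists of *epochs* of constant temperature. Within an epoch, we divide all Laplacians, costs, forces, $p_\ell$ and $W_v$ by $T$. This leaves $x$ unchanged and makes $T=1$. The *deviation* of agent $v$ is then $\|x^v-\bar x^v\|_{W_v}$.

Put $J=\Lambda^3$ and $\gamma=\rho/(8(J+1)^d)$. A monitor, given in Lemma 3, maintains an *estimate* of each deviation with error at most $\gamma$.

**Steps and sweeps.** The state changes through two kinds of *steps*.

- A *refresh* rebuilds the model of one agent at its current force.
- A *push* adds $\varphi$ and $-\varphi$ to $p_\ell$ at the two ends of a forest edge of weight $w$, where $\|\varphi\|^2/w\le\delta$.

To *sweep* an increment $p'$ into $p_\ell$, write it as the divergence of a flow on the forest. Apply this flow edge by edge, using on each edge the smallest possible positive number of equal pushes. The *energy* of the sweep is $\|p'\|_{F_\ell*}^2$. The *opening sweep* of an epoch instead refreshes each agent in turn, and has energy zero.

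Each of these steps is followed by *cleaning*, which counts as part of the sweep: while the largest estimate exceeds the threshold $\theta$ in (10), refresh an agent that attains it.

**The recursion.** The call $\mathrm{Drive}_d(p',0)$ sweeps $p'$ into $p_{d-1}$. For $\ell<d$, the call $\mathrm{Drive}_\ell(p',b')$ consists of a phase $0$ with $\kappa$ iterations, followed by phases $1,\dots,J$ with $4\kappa$ iterations each.

Let $j_\ell$ be the phase of the active call at level $\ell$, or zero if there is none. The threshold is
$$\theta=\rho+4\gamma\sum_{\ell<d}j_\ell(J+1)^{d-1-\ell}\in[\rho,\tfrac32\rho].\tag{10}$$
Within a call, every threshold used in one phase exceeds every threshold of the preceding phase by at least $4\gamma$.

Each level keeps its own counter $k$ and sequences $x(k),b(k),c(k)$, which persist between calls. An iteration at level $\ell$ does the following.

1. Set $b(k+1)=b(k)+b'/\kappa$ in phase $0$, and $b(k+1)=b(k)$ otherwise. Set
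$$c(k+1)=b(k+1)+G_\ell x(k)-E_\ell\big(2x(k)-x(k-1)\big).\tag{11}$$
2. In phase $0$, if $\ell\ge1$, sweep $p'/\kappa$ into $p_{\ell-1}$.
3. Split $c(k+1)-c(k)=p''+b''$, and run $\mathrm{Drive}_{\ell+1}(p'',b'')$.
4. Let $x(k+1)$ be the current state restricted to $V_\ell$.

**Epochs.** An epoch multiplies the temperature by $e^{-\rho^2/\sqrt n}$, rescales, and rebuilds the monitor. At each level it sets $x(0)=x(-1)=x(-2)=x|_{V_\ell}$, $b(0)=y_\ell$ and $c(0)=p_\ell+y_{\ell+1}$. It then performs the opening sweep and runs $\mathrm{Drive}_0(0,0)$.

We start from $T=K/\rho^3$ and $p_\ell=0$, with the models $\bar x=\bar g=0$, $\bar\Sigma=I_n/(n+2)$. After the first epoch with $T\le K^{-20}$, we return $x$.

### E. A small-gain analysis

A *move* consists of an agent $v$ and an interval of steps in which $v$ is not refreshed. Its length is $\|\Delta x^v\|_{W_v}$, where $\Delta$ denotes the change over the interval. The *variation* $\mathcal V(I)$ is the largest sum of squared lengths of moves inside $I$, where moves of the same agent may not overlap. Let $\nu(I)$ be the number of refreshes in $I$.

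**Lemma 3 (Monitor).** There is a data structure, built with $m(n\Xi)^C$ operations, that returns any $x^v$ or $g^v$ with $(n\Xi)^C$ operations. It maintains estimates that are initially exact and always have error at most $\gamma$. Over the first $t$ steps, with variation $\mathcal V$, this takes $(n\Xi)^C(t+\mathcal V/\gamma^2)$ operations. □

At level $\ell$, put $u(k)=x(k)-x(k-1)$, $w(k)=u(k)-u(k-1)$, and
$$\Psi_\ell(k)=\tfrac12\|u(k)\|_{M_\ell}^2-\langle E_\ell w(k),u(k)\rangle+\tfrac18\|w(k)\|_{M_\ell}^2.\tag{12}$$
Let $r_\ell=y_\ell-b(k)$ at the end of iteration $k$, let $r_d=0$, and put $\eta_\ell=\Omega^{-2(\ell+1)}$. An initial part of an epoch is *regular* if:

- it has at most $\Omega$ steps;
- all deviations stay at most $4\rho$;
- every completed call at a level $\ell<d$ ended with $\Psi_\ell\le\eta_\ell$ and $\|r_\ell\|^2_{L_\ell*}\le\eta_\ell$.

A *window of level $\ell$* is a phase $j\ge1$ of a call at level $\ell$. Any initial part of the epoch also counts as a window of level $0$.

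**Lemma 4 (Energy bound).** There is $Z=\Xi^C$, independent of $\rho$, such that the following hold within a regular part of an epoch.

1. For a window $I$ of level $\ell$, put $\mathcal A=\Psi_\ell(\text{start})+\delta\nu(I)+\Omega\eta_{\ell+1}$. Then $\mathcal V(I)$, the total energy of the sweeps begun in $I$, and every value in $I$ of $\Psi_j$ with $j\ge\ell$ are at most $Z\mathcal A$.
2. If $I$ is a phase $j\ge1$ at level $\ell$, then
$$\Psi_\ell(\text{end})\le\tfrac15\Psi_\ell(\text{start})+\delta\nu(I)+\Omega\eta_{\ell+1}.\tag{13}$$
3. If $I$ consists of $s$ consecutive steps of one sweep, at most one of them a push, then $\mathcal V(I)\le Z\delta s$. □

Now $\delta$ is proportional to $\rho^4$, whereas $\gamma^2\ge\rho^2\Xi^{-C}$. We can therefore fix $C_1$ so large that Lemma 2 applies and
$$Z\delta\le\gamma^2/8,\qquad 2(C_2+1)\rho^2\le\gamma.\tag{14}$$

**Proposition 1 (One epoch).** Suppose that all deviations are at most $2\rho$ at the start of an epoch. Then the whole epoch is regular. It has at most $m\Xi^C$ steps, at most $3m$ refreshes, and variation at most $m\gamma^2$. □

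## V. Time-varying networks: Periodic switching

The switching theorem of [1] requires an equilibrium common to all the matrices. Without one, periodic switching still has a periodic orbit, by Brouwer's theorem. Theorem 1 needs no self-loops, so it applies to the time-expanded network.

**Corollary 1 (Periodic orbits).** Let Assumption 1 hold. Let $P(k)$ and $q_i(k)$ satisfy Assumption 2 and have period $\tau$. Let $m$ be the total number of nonzero entries in $P(0),\dots,P(\tau-1)$. With the cost and probability of Theorem 1, one can find a feasible $x(0)$ whose trajectory under the switching version of (1) satisfies $\max_i\|x^i(\tau)-x^i(0)\|\le\varepsilon$. □

## VI. Conclusion and Outlook

For bounded constraint sets and isotropic proximal terms, accurate network equilibria can be computed in time almost linear in the number of links and polynomial in the state dimension. Nonsmooth costs and one-way links add only a subpolynomial factor in the network size.

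The result is an operation count in the real-number model. We have not analyzed bit complexity or run simulations, and the constants are large. A distributed implementation and a polylogarithmic overhead remain open. Our proof does not cover non-proportional matrices $Q_i$, since the reduction to (4) then fails.

## Appendix

### Proof of Lemma 1

*The forest.* Put $\sigma=\kappa/2200$, and give the edge $\{u,v\}$ the weight $c_{uv}=(w_{uv}+w_{vu})/2$. Root the tree of Fact 1. Give each tree edge the score $\lambda_t/c_t\ge1$, and let $S$ be the total score.

Process the non-root vertices from the leaves upward. For a vertex $v$, add the scores of its parent edge and of all edges reachable downward from $v$ without passing through a marked vertex. Mark $v$ if this sum exceeds $\sigma$. Each edge is charged to at most two marks, so there are at most $2S/\sigma$ marks.

Let $V^+$ consist of the root, the marked vertices and their lowest common ancestors. Then either $|V^+|=1$ or $|V^+|\le6S/\sigma$.

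A *piece* is a component of the tree minus $V^+$, together with its incident edges. It has total score at most $\sigma$, and it touches at most two vertices of $V^+$. If it touches two, delete the edge with least $\lambda_t$ on the path between them. Also delete the tree edges with both ends in $V^+$. The remainder is a forest $\mathcal F$ rooted at $V^+$.

A *branch* is the subtree below a child of a root, together with the edge to that root. Each branch lies in one piece, so it has at most $\sigma$ edges.

For $t\in\mathcal F$, let $B_t$ be the set of vertices that $t$ separates from their root. If $t$ lies on a path from which an edge $t_0$ was deleted, the cut around $B_t$ has weight at most $\lambda_t+\lambda_{t_0}\le2\lambda_t$. Otherwise it has weight $\lambda_t$.

For a graph edge $e$, let $d_e(x)$ be the sum of $\|x^a-x^b\|$ over the forest edges $t=\{a,b\}$ such that $e$ has exactly one end in $B_t$. These edges lie in at most two branches. Let $L_{\mathcal F}$ and $L_\beta$ be the Laplacians of the forest and of a branch $\beta$, with weights $c$. Cauchy–Schwarz in each branch gives
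$$\sum_ec_e\,d_e(x)^2\le2\sum_\beta\|x\|_{L_\beta}^2\sum_{t\in\beta}\frac{2\lambda_t}{c_t}\le4\sigma\|x\|_{L_{\mathcal F}}^2.$$

*The symmetric part.* Let $\hat v$ be the root of $v$. Replacing each arc $(u,v)$ by $(\hat u,\hat v)$ gives a connected Eulerian Laplacian $\hat L$ on $V^+$. For $e=\{u,v\}$, put $l_e(x)=d_e(x)+\|x^{\hat u}-x^{\hat v}\|$. Also put
$$[x]^2=\|x\|_{\hat L}^2+4\sigma\|x\|_{L_{\mathcal F}}^2.$$
We have $\|x^u-x^v\|\le l_e(x)$ and $\|x^{\hat u}-x^{\hat v}\|\le\|x^u-x^v\|+d_e(x)$. Since $\|x\|_{L_{\mathcal F}}\le\|x\|_L$, it follows that
$$\|x\|_L^2\le\sum_ec_e\,l_e(x)^2\le2[x]^2,\qquad[x]^2\le14\sigma\|x\|_L^2.\tag{15}$$

*The skew part.* Put $\omega(u,v)=\langle x^u,y^v\rangle-\langle x^v,y^u\rangle$. Then
$$\langle y,(L-\operatorname{sym}L)x\rangle=\tfrac12\sum_{u,v}w_{uv}\,\omega(u,v).$$
The sum of $\omega$ along a closed walk is bounded in absolute value by the product of the lengths of the walk's images under $x$ and $y$. To see this, translate both images so that they start at zero, which does not change the sum. Each point then has norm at most half the corresponding length. Now use $\omega(u,v)=\langle x^u,y^v-y^u\rangle-\langle y^u,x^v-x^u\rangle$.

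Close each arc $(u,v)$ into a walk. If $\hat u=\hat v$, return from $v$ to $u$ along the forest. Otherwise go up to $\hat v$, jump to $\hat u$, and descend to $u$. The image of this walk under $x$ has length at most $2l_e(x)$.

Add the sums along these walks with weights $w_{uv}$. The contributions of each forest edge $t$ cancel, because equal weights enter and leave $B_t$. What remains is twice the difference between the skew forms of $L$ and $\hat L$. In absolute value, this difference is therefore at most
$$4\sum_ec_e\,l_e(x)\,l_e(y)\le8[x][y].$$

*Sparsification.* Apply Fact 2 to $\hat L$ to obtain $L'$, with $L'=0$ if $|V^+|=1$. Let $L''$ be the undirected Laplacian with weight $w_-/m^3$ on each edge of the support of $L'$. Any two vertices satisfy $\|x^u-x^v\|^2\le(2m/w_-)\|x\|_L^2$, so $\|x\|_{L''}\le\|x\|_L$. Set
$$F=200\sigma L_{\mathcal F},\qquad L^+=L'+99\operatorname{sym}L'+L''.$$
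Then $50[x]^2\le\|x\|_M^2\le150[x]^2+\|x\|_L^2$. With (15), this gives the second part of (5).

The matrix $E$ is $\operatorname{sym}L$ plus the difference between the skew parts of $L$ and $L'$. Hence $|\langle y,Ex\rangle|\le(2+8+\frac12)[x][y]$, which gives the first part. The bounds on arcs and weights follow from Fact 2, since the weighted degrees of $L'$ are at most $\frac32$ times those of $\hat L$. ∎

### Proof of Lemma 2

At a fixed temperature, the function $\vartheta\mapsto\log\int e^{\langle\vartheta,y\rangle-\phi_v(y)/T}dy$ has gradient $\mu$ and Hessian $\Sigma$ at $\vartheta=g/T$. It is self-concordant by Fact 4(1). For two parameters at distance $r=\|\vartheta'-\vartheta\|_\Sigma$, the standard estimates [26, Sec. 4.1] give
$$\langle\mu'-\mu,\vartheta'-\vartheta\rangle\ge\frac{r^2}{1+r}.$$
For $r<1$, they also give
$$(1-r)^2\Sigma\preceq\Sigma'\preceq(1-r)^{-2}\Sigma,\qquad\|\mu'-\mu-\Sigma(\vartheta'-\vartheta)\|_{\Sigma^{-1}}\le\frac{r^2}{1-r}.$$

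Apply these at the temperature $T_1$ of the model, with $\vartheta=\bar g/T_1$ and $\vartheta'=g/T_1$. Then $\vartheta'-\vartheta=\bar\Sigma^{-1}(x-\bar x)$, so $r\le5\rho$. Also $\Sigma(\vartheta'-\vartheta)$ differs from $x-\bar x$ by $O(\rho^3)$ in the norm $\|\cdot\|_{\Sigma^{-1}}$. This proves the first claim at temperature $T_1$.

Now fix $g$ and vary $s=\log T$. Put $H=(\phi_v-\langle g,\cdot\rangle)/T$. For a bounded function $\xi$, we have $\frac d{ds}\mathbb E\xi=\operatorname{Cov}(\xi,H)$. Parts 1 and 2 of Fact 4 give
$$\Big|\frac d{ds}\langle u,\mu\rangle\Big|\le\sqrt n\,\|u\|_\Sigma,\qquad\Big|\frac d{ds}\|u\|_\Sigma^2\Big|\le C\sqrt n\,\|u\|_\Sigma^2.$$
Integrating over an interval of length at most $\rho^2/\sqrt n$ proves the first claim at $T$.

For two pairs, let $r$ be the larger of the norms of $(g-g')/T$ with respect to $\Sigma_T(g)$ and $\Sigma_T(g')$. With $\epsilon=C_2\rho^2\le\frac14$,
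$$\frac{\langle x-x',g-g'\rangle}T\ge\frac{r^2}{1+r}-2\epsilon r\ge-2\epsilon^2.$$
The last inequality follows by treating $r\le1$ and $r\ge1$ separately. ∎

### Proof of Lemma 3

By (8), $x$ minimizes a strictly convex quadratic whose interaction graph is $\mathcal T$. The *data* of agent $v$ are its model and $\sum_\ell p_\ell^v$. A step changes the data of at most two agents.

Replace each vertex $v$ by a balanced binary tree of copies of $v$. One leaf represents agent $v$, and each other leaf carries the tree of one child of $v$. The result has $O(m)$ nodes, at most two children per node, and depth $h\le Cd\kappa\Lambda$. For a node $a$, let $z_a$ be the position of the vertex it copies, and let $S_a$ be the set of agents represented at or below it.

Gaussian elimination from the leaves gives three objects at each node $a$:

- the quadratic value function of its subtree, as a function of $z_a$;
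- an affine map $\Phi_a$ that gives $z_a$ from the position of its parent;
- a matrix $\Theta_a$ such that, for fixed data, $\|\Delta z_a\|_{\Theta_a}^2=\sum_{v\in S_a}\|\Delta x^v\|_{W_v}^2$.

These depend only on the data in $S_a$, and they are computed from those of the children with $O(n^3)$ operations. Updating them after a step, or reading one $x^v$, thus costs $O(hn^3)$.

Each node also stores a position $\hat z_a$, initially exact. After each step, visit the root. A visit to $a$ sets $\hat z_a=z_a$ and computes $z_{a'}$ for each child $a'$. It then visits $a'$ if the data in $S_{a'}$ have just changed, or if $\|z_{a'}-\hat z_{a'}\|_{\Theta_{a'}}>\gamma/h$.

This preserves $\|\Phi_{a'}(\hat z_a)-\hat z_{a'}\|_{\Theta_{a'}}\le\gamma/h$ on every edge. Telescoping from the root to the leaf of agent $v$ gives $\|x^v-\hat z_v\|_{W_v}\le\gamma$. We keep the estimates $\|\hat z_v-\bar x^v\|_{W_v}$ in a heap.

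Changes of data cause $O(ht)$ visits. Consider any other visit to $a$. The data in $S_a$ have been constant since the previous visit, so the agents of $S_a$ have made moves of total squared length greater than $\gamma^2/h^2$. Nodes of equal depth have disjoint sets $S_a$. Hence there are at most $h^3\mathcal V/\gamma^2$ such visits. ∎

### Proof of Lemma 4

*Dissipation.* For an interval $I$, let $\mathcal D(I)$ be the sum of $\|\Delta x^v\|_{W_v}^2$ over the agents not refreshed in $I$. For these agents, $\Delta g^v=W_v\Delta x^v$. Lemma 2 applies to the others. In addition,
$$\|\Delta x\|_{F_i}^2-\langle\Delta p_i,\Delta x\rangle\ge-\tfrac14\|\Delta p_i\|_{F_i*}^2.$$
Therefore, for $0\le j\le d$,
$$\langle\Delta g_j,\Delta x\rangle\ge\mathcal D(I)-\delta\nu(I)-\tfrac14\sum_{i<j}\|\Delta p_i\|_{F_i*}^2.\tag{16}$$

*One iteration.* Fix a level $j<d$ and omit its index from the matrices. By (5),
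$$\tfrac14\|u\|_M^2+\tfrac1{16}\|w\|_M^2\le\Psi_j\le\tfrac58\|u\|_M^2+\tfrac14\|w\|_M^2.\tag{17}$$
At the end of iteration $k$, the vector $c(k)$ equals $p_j$ plus the current $b$ of level $j+1$, where $b=0$ at level $d$. By (9),
$$Mx(k)+g_j=c(k)+r_{j+1}.\tag{18}$$
The initialization makes (18), and formula (11) for $c(k)$, valid at $k=0$ as well.

Let $I_k$ be the interval between the ends of iterations $k$ and $k+1$. We call it a *level-$j$ interval*. Write $u,w$ for the values at $k+1$, and $u_-,w_-$ for those at $k$. Subtracting consecutive instances of (18) gives
$$Mu-Gu_-+E(u-w+w_-)+\Delta g_j=\Delta b+\Delta r_{j+1}.$$
Take the inner product with $u$, and use
$$\langle Mu-Gu_-,u\rangle=\tfrac12\big(\|u\|_M^2-\|u_-\|_M^2+\|w\|_M^2\big),\qquad\langle Eu,u\rangle=\|u\|_L^2,$$
$$\langle Ew_-,u\rangle\ge\langle Ew_-,u_-\rangle-\tfrac18\|w_-\|_M^2-\tfrac18\|w\|_M^2.$$
The result is
$$\Psi_j(k+1)-\Psi_j(k)+\tfrac14\|w\|_M^2+\|u\|_L^2+\langle\Delta g_j,u\rangle\le\langle\Delta b+\Delta r_{j+1},u\rangle.$$
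By (5), (6) and regularity, the right side is at most $\frac12\|u\|_L^2+\|\Delta b\|_{L*}^2+4\kappa\eta_{j+1}$. Combining this with (5), (16) and (17), we obtain
$$\Big(1+\frac1{2\kappa}\Big)\Psi_j(k+1)+\mathcal D(I_k)\le\Psi_j(k)+\|\Delta b\|_{L*}^2+\sum_{i<j}\|\Delta p_i\|_{F_i*}^2+\delta\nu(I_k)+4\kappa\eta_{j+1}.\tag{19}$$

A call has $B=\kappa(1+4J)$ iterations, so each level has at most $B^d$ iterations per epoch. Note that $5\kappa B^d\le\Omega$. In a window of level $\ell$, the vector $b$ of level $\ell$ and the vectors $p_0,\dots,p_{\ell-1}$ are constant. Since $(1+1/(2\kappa))^{4\kappa}\ge5$, part 2 follows from (19).

*All levels.* Fix a window $I$ of level $\ell$. For $\ell\le j<d$, define the following sums over the level-$j$ iterations begun in $I$:
$$X_j=\sum\|\Delta c\|_{M_j*}^2,\qquad Y_j=\sum\big(\|\Delta b\|_{L_j*}^2+\|\Delta p_{j-1}\|_{F_{j-1}*}^2\big).$$
The increments are those prescribed in items 1 and 2 of the iteration. Thus $Y_\ell=0$. Each input is applied in $\kappa$ equal parts, so (6) gives
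$$Y_{j+1}\le X_j/\kappa\qquad(j+1<d).\tag{20}$$

Put $S_j=\mathcal A+Y_\ell+\dots+Y_j$. A level-$j$ interval contains at most one sweep into each $p_i$ with $i<j$. For $j>\ell$, the value of $\Psi_j$ at the start of $I$ is at most $\eta_{\ell+1}$. Summing (19) over the level-$j$ intervals completed in $I$ gives
$$\max_k\Psi_j(k)\le S_j,\qquad\sum_k\Psi_j(k)\le3\kappa S_j,\qquad\sum_k\mathcal D(I_k)\le S_j.\tag{21}$$

By (11), $c(k+1)-c(k)=\Delta b+Gu(k)-E(u(k)+w(k))$. Hence (5), (17) and (21) give $X_j\le C\kappa S_j$. The factor $\kappa$ cancels in (20), so $S_{j+1}\le CS_j$. Consequently $S_j\le C^d\mathcal A$ for every $j$.

This bounds the values of $\Psi_j$. The total energy of the sweeps is at most $\sum_jY_j+X_{d-1}\le\kappa C^d\mathcal A$.

*Chaining.* Call an interval a *block* if it is a level-$j$ interval with $j\ge\ell$, or a dyadic interval of steps contained in one sweep. For an interval $I'$ in a sweep into $p_i$, inequality (16) with $j=d$ gives
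$$\mathcal D(I')\le\delta\nu(I')+\tfrac14\|\Delta p_i\|_{F_i*}^2.\tag{22}$$
The last term is absent in the opening sweep. Over disjoint intervals of one sweep, the quantities $\|\Delta p_i\|_{F_i*}^2$ sum to at most the energy of the sweep. There are at most $\Lambda^2+1$ dyadic lengths. By (21) and (22), the sum of $\mathcal D$ over all blocks inside $I$ is therefore at most $\Xi^C\mathcal A$.

The level intervals are nested. Each consists of $B$ intervals of the next level or, at level $d-1$, of at most $d+1$ sweeps. The window meets at most $B$ intervals of level $\ell$. Thus every interval inside $I$ is a disjoint union of at most $Cd(B+\Lambda^2)$ blocks.

Decompose each move in this way and apply Cauchy–Schwarz. Moves of one agent do not overlap, so each pair of an agent and a block is used at most once. The agent is not refreshed in any block used for it. This gives $\mathcal V(I)\le\Xi^C\mathcal A$ and proves part 1.

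For part 3, use only dyadic blocks. By (22), each has $\mathcal D$ at most $\delta$ times its number of steps. ∎

### Proof of Proposition 1

We use induction over the steps and the completions of calls, in the order in which they occur. The hypothesis is that the run so far is regular, with all deviations at most $3\rho$.

*A single step.* Suppose that agent $v$ is refreshed, and that its position changes from $x^v$ to $\tilde x^v$. Equation (8) gives $\langle\Delta g,\Delta x\rangle\le0$, and every other agent contributes a nonnegative term. In terms of the new model,
$$\langle\tilde x^v-x^v,W_v(\tilde x^v-\bar x^v)\rangle\le0.$$
By Cauchy–Schwarz, Lemma 2 and (14), the new deviation satisfies
$$\|\tilde x^v-\bar x^v\|_{W_v}\le\|x^v-\bar x^v\|_{W_v}\le2(C_2+1)\rho^2\le\gamma.\tag{23}$$

Inequality (22) needs a bound on the deviations only for refreshed agents. It therefore applies to any single step, and shows that all other deviations change by at most $\sqrt\delta\le\rho$. After the step, all deviations are at most $4\rho$.

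*The number of steps.* Let $I$ be a regular initial part of the epoch. Its value of $\mathcal A$ is at most $\delta(\nu+1)$, where $\nu=\nu(I)$.

Set aside each agent's first refresh and its scheduled refresh in the opening sweep. Any other refresh occurs at a deviation greater than $\rho-\gamma$. By (23), it ends a move of length at least $\gamma$ that began just after the agent's previous refresh. Lemma 4 and (14) give
$$\nu\le2m+Z\mathcal A/\gamma^2\le2m+(\nu+1)/8.$$
Thus $\nu\le3m$ and $Z\mathcal A\le4mZ\delta\le m\gamma^2$. This bounds the variation, and shows that every $\Psi_j$ is at most $m$.

A sweep uses at most two pushes per edge, plus its energy divided by $\delta$. There are at most $\kappa B^{\ell+1}$ sweeps into $p_\ell$, each on at most $m_\ell$ edges. Moreover,
$$B^{\ell+1}m_\ell\le mB(5J\Lambda^{C_0})^\ell\le m\Xi^C.\tag{24}$$
So $I$ has at most $m\Xi^C<\Omega-1$ steps, and one further step cannot violate the limit $\Omega$.

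*The deviations stay at most $3\rho$.* By the preceding arguments, the run is regular up to and including the new step $t$. Put $\theta_j=2\rho+3j\gamma$ for $0\le j\le j_*=\Lambda^2+1$, so that $\theta_{j_*}+\gamma\le3\rho$. Suppose that some estimate exceeds $\theta_{j_*}$ after step $t$.

Let $s_j<t$ be the last time at which all estimates were at most $\theta_j$. It exists by the assumption on the start of the epoch. At each time in $(s_j,t]$, the largest estimate exceeds $2\rho>\theta$, so the next step refreshes an agent that attains it. Hence $(s_j,t]$ lies in one sweep and contains at most one push.

At each time in $(s_{j+1},t]$, the agent about to be refreshed has deviation greater than $\theta_{j+1}-\gamma$. Its deviation was at most $\theta_j+\gamma$ at time $s_j$, or just after its last refresh if that came later. This gives $t-s_{j+1}$ moves of length at least $\gamma$ inside $(s_j,t]$, and those of one agent do not overlap. By Lemma 4(3) and (14),
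$$t-s_{j+1}\le(t-s_j)/8.$$
Since $t-s_0\le\Omega$, we get $t-s_{j_*}<1$, a contradiction.

*Completion of a call.* Consider a phase $j\ge1$ of a call at level $\ell$. The preceding phase ended with cleaning, at a threshold at least $4\gamma$ below all those of phase $j$. By this gap and (23), every refresh in phase $j$ ends a move of length at least $\gamma$ inside the phase. Thus $\nu\le Z\mathcal A/\gamma^2$, and (14) gives $\delta\nu\le\mathcal A/8$. Substituting into (13),
$$\Psi_\ell(\text{end})\le\tfrac12\Psi_\ell(\text{start})+2\Omega\eta_{\ell+1}.$$
After $J=\Lambda^3$ phases, we have
$$\Psi_\ell\le2^{-J}m+4\Omega\eta_{\ell+1}\le5\Omega\eta_{\ell+1}\le\eta_\ell.$$
Finally, (11) and (18) give $r_\ell=-G_\ell u(k)+E_\ell w(k)+r_{\ell+1}$. By (5), (6) and (17),
$$\|r_\ell\|_{L_\ell*}^2\le C\kappa(\Psi_\ell+\eta_{\ell+1})\le\Omega^2\eta_{\ell+1}=\eta_\ell.$$
This closes the induction. ∎

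### Proof of Theorem 2

*Initialization.* At $T=K/\rho^3$ and zero force, each density is within a factor $e^{\pm2\rho^3}$ of the uniform density on $\mathbb B$. The latter has mean zero and covariance $I_n/(n+2)$. The initial models therefore have the required accuracy, and the initial state is $x=g=0$.

An epoch ends with all deviations at most $\frac32\rho+\gamma$, so the next one starts with deviations at most $2\rho$. Because of the opening sweeps, every model in use was built at the current or the preceding temperature. Thus Lemma 2 and Proposition 1 apply throughout.

*Cost.* There are $O(\sqrt n\,\rho^{-2}\Lambda)$ epochs. By Lemma 3, Proposition 1 and (24), each costs $m(n\Xi)^C$, apart from its at most $3m$ uses of Fact 4(3).

To bound the cost of these, note that $\|x^v\|\le2$ by Lemma 2. In the original units, the forest weights, the temperature and the total number of pushes are at most $\Omega$. By (8), all forces are then at most $\Omega^C$. Each use of Fact 4(3) therefore costs $(n\Lambda/\rho)^C$.

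The total is $m(n\Xi)^C$, which has the form (3). Fewer than $\Omega$ randomized subroutines are run, so the failure probability is at most $1/\Omega$.

*Accuracy.* In the original units, an epoch changes $Lx+g$ by at most $\sqrt{T\eta_0}=\sqrt T/\Omega$ in the norm $\|\cdot\|_{L*}$. Hence $\|Lx+g\|\le K^{-8}$ at the end.

Let $z^v$ minimize $\phi_v-\langle g^v,\cdot\rangle$, so that $g^v\in\partial\phi_v(z^v)$. Fact 4(2) and strong convexity give $\mathbb E\|Y-z^v\|^2\le2nKT$ under the density at $(T,g^v)$. This bounds both $\|\mu_T(g^v)-z^v\|^2$ and the covariance. Lemma 2 then gives $\|x^v-z^v\|\le2\sqrt{2nKT}$.

As $T\le K^{-20}$, we have $\|x-z\|\le K^{-8}$. Since $\|L\|\le2K^2$, also $\|Lz+g\|\le K^{-5}$. The operator in (4) is $1/K$-strongly monotone, so $\|z-x_\star\|\le K^{-4}$. Thus $\|x-x_\star\|\le1/K$. ∎

### Proof of Theorem 1

By rescaling, assume that $R=1$ and $q_i=1$. Put $\alpha=\varepsilon/13$. Move every off-diagonal entry of $P$ smaller than $\alpha/N$ to the diagonal, and call the result $\tilde P=[\tilde a_{i,j}]$. This changes each average of points of $\mathbb B$ by at most $2\alpha$.

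Let $\pi$ be the vector given by Fact 3 for $\tilde P$, with error $\alpha/(4N)$. Put $s=(I-(1-\alpha)\tilde P^\top)\pi$. All entries of $\pi$ and $s$ lie in $[\alpha/(2N),2]$. Add a vertex $0$, and set
$$w_{ij}=(1-\alpha)\pi_i\tilde a_{i,j}\quad(i\ne j),\qquad w_{i0}=\alpha\pi_i,\qquad w_{0i}=s_i.$$
The incoming and outgoing weights of each $i\ge1$ both equal $\pi_i-(1-\alpha)\pi_i\tilde a_{i,i}$. Vertex $0$ is then balanced too. We obtain a connected Eulerian Laplacian with at most $3m$ arcs, and
$$(Lx)^i=\pi_i(x^i-z^i),\qquad z^i=(1-\alpha)\sum_j\tilde a_{i,j}x^j+\alpha x^0.$$

Let $e_i(y)=\min_{y'}\{f^i(y')+\|y-y'\|^2/(2\alpha)\}$. One proximal query evaluates $e_i$, which is convex and $2/\alpha$-Lipschitz on $\mathbb B$. On $\mathbb B$, put
$$\phi_i=\pi_i\big(e_i+\tfrac\alpha2\|\cdot\|^2\big),\qquad\phi_0=\tfrac12\|\cdot\|^2.$$
Theorem 2 applies with $K=(2mn/\varepsilon)^C$.

Consider the exact solution of (4) at an agent $i\ge1$, and omit the index. Put $y=\operatorname{prox}_f^{1/\alpha}(x)\in\mathbb B$ and $u=(x-y)/\alpha\in\partial f(y)$. The inclusion reads
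$$x-z+u+\alpha x+\lambda x=0,$$
where $\lambda\ge0$, and $\lambda=0$ unless $\|x\|=1$. If $\|x\|=1$, the inner product of the left side with $x$ is at least $\alpha$, which is impossible. Hence $u=z-(1+\alpha)x$ and $\|u\|\le3$.

Now $y=\operatorname{prox}_f(y+u)$, with $\|x-y\|\le3\alpha$ and $\|y+u-z\|\le4\alpha$. Since the proximal map is nonexpansive, $\|x-\operatorname{prox}_f(z)\|\le7\alpha$.

The point $z^i$ is within $4\alpha$ of the average taken with $P$. So the exact solution has residual at most $11\alpha$ in (2), and the computed one has residual at most $13\alpha=\varepsilon$. Finally, apply (1) once. The result is feasible, and the largest residual does not increase, because (1) is nonexpansive in the norm $\max_i\|x^i\|$. ∎

### Proof of Corollary 1

Create an agent $(i,k)$ for each $i$ and each $k$ modulo $\tau$. Agent $(i,k+1)$ has cost $f^i$ and parameter $q_i(k)$, and gives weight $a_{i,j}(k)$ to agent $(j,k)$. This game satisfies Assumptions 1–2 and has $m$ nonzero weights.

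Compute an $(\varepsilon/\tau)$-NWE. Since $\tau\le m$, the cost still has the form (3). Start the switching dynamics from layer $0$ of this vector. By nonexpansiveness, the state after $k$ updates is within $k\varepsilon/\tau$ of layer $k$. Taking $k=\tau$ proves the claim. ∎
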